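# The Value of the Archive in Submodular Maximization with On-Demand Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tu, Oettershagen and Gionis study a news site that shows $k$ items at each of a user's $T$ visits and wants to maximize the expected number of topics covered. Their greedy algorithm stores the whole stream and is $1/2$-competitive. In their model an item stays available after the visit at which it could first be shown. We ask how much this *archive* is worth.

If an algorithm is deterministic, or does not use the archive, its ratio is at most $1/2+O(1/T)$. For randomized algorithms that use the archive and know $T$, we prove that the optimal ratio is
$$\frac12+\exp\Big(-(2+o(1))\sqrt{\ln T}\Big)$$
for every $k$. The algorithm runs in polynomial time, and the hardness result holds against unlimited computation. When only an upper bound $T'$ on the number of visits is known, the optimal ratio is $1/2+\exp(-\Theta(\sqrt{\ln T'}))$.

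## 1 Introduction

In *streaming stochastic submodular maximization with on-demand requests* (S3MOR) [1], news items arrive in a stream and a user visits at arbitrary times. Two features of the problem pull in opposite directions.

- **Irrevocability.** What is shown at a visit cannot be changed.
- **The archive.** An item that is passed over can be shown later, although it then occupies a later slot.

Wang et al. prove that their algorithm LMGreedy is $1/2$-competitive and state that this is optimal [1, Theorem 2.4]. Their tightness example has two disjoint items and $k=1$. After the first visit, the adversary releases a duplicate of the item shown. However, the other item is still in the archive, and showing it at the second visit gives the optimum. The example therefore does not establish the bound.

Other standard hard instances meet the same obstacle. They hide a good item among decoys and reveal it once it is too late to choose it, but the archive lets an algorithm go back. This raises our question: *what is the optimal competitive ratio when an algorithm may use the whole archive?*

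| Algorithms | Knowledge | Optimal ratio minus $1/2$ |
|---|---|---|
| Deterministic | $T$ | exactly $1/(4T-2)$ |
| Randomized, no archive | $T$ | at most $1/(2T)$ |
| Randomized | $T$ | $\exp(-(2+o(1))\sqrt{\ln T})$ |
| Randomized | $T'\ge T$ | $\exp(-\Theta(\sqrt{\ln T'}))$ |

*Table 1: Our results. All bounds are uniform in $k$.*

**Our contributions.**

- We bound what randomization and the archive can each achieve alone (Proposition 2.2).
- For known $T$, we show that a fractional greedy rule with a logarithmic regularizer has an advantage over $1/2$ that decays more slowly than every power of $T$ (Theorem 3.1).
- We obtain the same rate, up to the constant in the exponent, from an upper bound on $T$ (Theorem 3.2).
- We prove a matching hardness result, including the constant $2$ (Theorem 4.1). In particular, the optimality claim of [1] is true in the limit $T\to\infty$, even for randomized algorithms.

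**Notation and background.** Vectors are indexed by topics, and products, quotients and exponentials are coordinatewise. Appendix A states the published results we use.

### Related work

The greedy guarantee of $1/2$ is due to Fisher, Nemhauser and Wolsey [2]. Kapralov, Post and Vondrák [3] show that it is optimal for polynomial-time online coverage welfare unless NP = RP. Udwani and Wajc give information-theoretic bounds for coverage welfare (see the discussion in [4]). Online welfare has no archive.

Feldman, Norouzi-Fard, Svensson and Zenklusen [5] prove that $1/2$ is optimal for small-memory streaming. The starting point of our hard instance, which retires topics gradually and hides the good sets among independent decoys, comes from [3, 5]. Our addition is to reveal the good sets slowly, over many time scales.

Dütting et al. [6] allow old elements to be recalled, but with a fixed budget and revocable choices. Our deterministic instance and our two-visit base case adapt their "perfect alignment" examples. Incremental maximization [7] corresponds to all items arriving before the first visit.

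Our algorithms follow the method of stage-dependent regularized convex programs of Feng and Niazadeh [8]. For $T$-stage allocation they obtain the optimal ratio $1-(1-1/T)^T$, whose advantage over its limit is $\Theta(1/T)$. We also compare each decision with the optimal sets of all *earlier* stages.

## 2 On-demand requests with an archive

**Problem setting.** Item $e$ has a topic set $V_e$ and a click probability $p_e$. Write $a_e=p_e\mathbf 1_{V_e}$. The archive $\mathcal V^t$ consists of all items that have arrived by visit $t$. At that visit the algorithm shows a set $\mathcal S^t\subseteq\mathcal V^t$ of at most $k$ items. An item may be shown again at later visits, and all clicks are independent.

**Objective function.** As in [1], the objective is
$$f=\sum_u\Big(1-\prod_{t\le T}\prod_{e\in\mathcal S^t}(1-a_e(u))\Big).$$
Let $\mathrm{OPT}$ be its offline maximum. An algorithm is $c$-competitive if $\mathbb E f\ge c\cdot\mathrm{OPT}$ on every fixed stream. Memory is unrestricted, as it is for LMGreedy.

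**Reduction to a fractional problem.** Define
$$\mathcal P_t=\Big\{\sum_{e\in\mathcal V^t}y_ea_e:\ y\in[0,1]^{\mathcal V^t},\ \sum_e y_e\le k\Big\}.$$
The archive makes these polytopes nested. Our algorithms choose *exposures* $x_t\in\mathcal P_t$. We write
$$z_t=e^{-(x_1+\dots+x_t)},\qquad z_0=\mathbf 1,\qquad F=\langle\mathbf 1,\mathbf 1-z_T\rangle .$$

**Lemma 2.1.**
(a) Exposures can be rounded online, in polynomial time, so that $\mathbb Ef\ge F$.
(b) There are vectors $0\le\theta_t\le o_t$ with $o_t\in\mathcal P_t$, $\sum_t\theta_t\le\mathbf 1$ and $\mathrm{OPT}=\sum_t\langle\mathbf 1,\theta_t\rangle$.

The following bounds are our baselines.

**Proposition 2.2.** For every $k$ and every known $T$:
(a) the optimal deterministic ratio is $T/(2T-1)$;
(b) a randomized algorithm that shows only items that arrived since the previous visit has ratio at most $1/2+1/(2T)$.

## 3 Algorithms that use the archive

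Both algorithms give a bonus to topics that receive little exposure at the current visit. Define the strictly concave function
$$\Phi_{\delta,\nu}(z,x)=\sum_u z(u)\int_0^{x(u)}e^{-y}\big(1+\min\{\delta,\nu/y\}\big)\,dy .$$
Its gradient in $x$ is $ze^{-x}(1+D)$, where $D=\min\{\delta,\nu/x\}$ is the *bonus*. We set $D=\delta$ where $x=0$.

To see why the bonus helps, take an item that the optimum shows at visit $t$. If its topics receive exposure afterwards, we gain coverage that the greedy analysis does not count. If they do not, they carry a large bonus. The item is still in the archive, so our later choices must then be at least as good as it is, bonus included. One of these two gains occurs at every later visit, and together they add up to a harmonic series.

### 3.1 An algorithm for a known number of visits

Fix $\eta\in(0,1)$. Let $\beta=2+\eta$ and $\delta=\eta/100$, and let $K=K(\eta)$ be a large constant. Put
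$$\ell(n)=\beta\sqrt{K+\ln n},\qquad g(n)=e^{-\ell(n)}.$$

> **Algorithm 1.** At visit $s$:
> 1. Set $n_s=T-s+2$, $\ \varepsilon_s=\beta g(n_s)/\ell(n_s)$ and $\nu_s=\varepsilon_s/n_s$.
> 2. Let $x_s$ maximize $\Phi_{\delta,\nu_s}(z_{s-1},x)$ over $x\in\mathcal P_s$.
> 3. Round $x_s$ and show the result.

**Theorem 3.1.** For every $\eta\in(0,1)$ there is $c_\eta>0$ such that Algorithm 1 has competitive ratio at least $\frac12+c_\eta e^{-(2+\eta)\sqrt{\ln T}}$ for all $k$ and $T$. This guarantee can be attained in polynomial time.

### 3.2 An algorithm for an unknown number of visits

Algorithm 1 relies on the number of remaining visits. Without that number, we spend a fixed small fraction of each visit's gain on the bonus. We also reward exposures that reduce the best marginal values in past archives,
$$b_t(z)=\max_{o\in\mathcal P_t}\langle z,o\rangle .$$
Let $m=\lceil\sqrt{\ln(2T')}\rceil$, $\delta=2^{-Cm}$ and $g=\delta^4$, where $C$ is a large absolute integer. We ignore any initial visits with $\mathcal P_s=\{0\}$.

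> **Algorithm 2.** At visit $s$:
> 1. For $\nu\ge0$, let $x^\nu$ maximize $\Phi_{\delta,\nu}(z_{s-1},x)-\frac12\sum_{t\le s}b_t(z_{s-1}e^{-x})$ over $x\in\mathcal P_s$.
> 2. Choose $\nu_s>0$ so that $x_s=x^{\nu_s}$ satisfies $\langle z_s,\min\{\delta x_s,\nu_s\}\rangle=g\langle z_s,x_s\rangle$.
> 3. Round $x_s$ and show the result.

**Theorem 3.2.** For $T'\ge2$, Algorithm 2 is well defined and has competitive ratio at least $\frac12+e^{-O(\sqrt{\ln T'})}$ on streams with at most $T'$ visits.

## 4 Tightness of our results

**Theorem 4.1.** For every $k$, no randomized algorithm has competitive ratio greater than $\frac12+e^{-(2-o(1))\sqrt{\ln T}}$. This holds even if $T$ is known, all click probabilities are $1$, and computation is unlimited. The $o(1)$ term does not depend on $k$.

The adversary discourages use of the archive by making items grow over time. Early items are then small, and the optimum needs many visits to show them. To keep $T$ small, the adversary must make this growth as slow as possible.

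It does so by hiding the good items at a leaf of a tree of nested random sets, and revealing one level of the tree per stage. The algorithm's knowledge of old items then improves no faster than new items grow.

The constant $2$ arises as follows. Suppose an instance holds the advantage to $g/2$. We prepend a phase that retires a small fraction $h$ of the topics. This multiplies $g$ by about $1-2h$ and multiplies the number of visits by about $g^{-h}$. Iterating gives $\ln T\approx\frac14\ln^2(1/g)$. Appendix D gives the proof.

Theorems 3.1, 3.2 and 4.1 give the last two rows of Table 1.

## 5 Conclusion

The archive leaves the limiting ratio of S3MOR at $1/2$, but it raises the advantage of randomized algorithms from $O(1/T)$ to $e^{-(2+o(1))\sqrt{\ln T}}$. The results are asymptotic, and the hidden constants and the hard instances are large. We have not determined the constant in the exponent for unknown $T$, nor analyzed the running time of Algorithm 2. Our algorithms use the coverage structure of the objective, and the rate for general submodular functions remains open.

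# Appendix

## A Preliminaries

**Dependent rounding [9].** Given $y\in[0,1]^n$ with $\sum y_e\le k$, one can sample in polynomial time a set $S$ with $|S|\le k$ such that $\Pr[S\cap A=\emptyset]\le\prod_{e\in A}(1-y_e)$ for every $A$.

**Frank–Wolfe [10].** Let $\Phi$ be concave with $L$-Lipschitz gradient on a polytope $\mathcal P$ of diameter $\Delta$. With $O(1+L\Delta^2/\zeta)$ linear optimizations over $\mathcal P$, one finds $x\in\mathcal P$ such that $\langle\nabla\Phi(x),o-x\rangle\le\zeta$ for all $o\in\mathcal P$.

**Kaluza's theorem [11].** If all $P_j$ are positive and $P_j^2\le P_{j-1}P_{j+1}$ for $j\ge1$, then every nonconstant coefficient of the power series $1/\sum_{j\ge0}P_j\zeta^j$ is nonpositive.

**Random sets.** In the randomized hard instances, the topics form a finite product probability space and coverage is measured by *mass*. All probabilities are rational, so duplicating topics gives an unweighted instance. A *random $q$-subset* of $X$ is the intersection of $X$ with an event of probability $q$ on a fresh coordinate. Random partitions into equal parts are defined in the same way. These are fixed sets, and the adversary's only randomness is a list of independent uniform *hidden choices* from $[M]$. Consecutive visits are attached to empty items, and a slot that shows an empty item counts as unused.

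## B Omitted proofs of Section 2

**Proof of Lemma 2.1.** (a) Apply dependent rounding independently at each visit. Let $A$ be the random set of items that contain $u$ and would be clicked if shown at visit $t$. That visit misses $u$ with probability at most
$$\mathbb E\prod_{e\in A}(1-y_e)=\prod_e(1-y_ea_e(u))\le e^{-x_t(u)}.$$
Multiply over visits and sum over topics.

(b) Let $o_t$ be the sum of the vectors $a_e$ that the optimum shows at visit $t$. Let $\theta_t(u)$ be the probability that the optimum first covers $u$ at that visit. ∎

**Proof of Proposition 2.2.** (a) At each visit, show a set of largest marginal gain $G_t$. For $k=1$ this is LMGreedy. The optimum's $t$-th set is available at both visit $t$ and visit $T$. Its marginal gain over our first $T-1$ sets is therefore at most $\min\{G_t,G_T\}$. Hence
$$\mathrm{OPT}\le f+\sum_{t<T}\min\{G_t,G_T\}\le f+\sum_{t<T}\frac{(T-1)G_t+G_T}{T}=\frac{2T-1}{T}f .$$

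For the converse, take all click probabilities equal to $1$. Release $2kT$ distinct singletons and make $T-1$ visits. Let $A$ be a set of $k(T-1)$ topics containing all those shown. Release $k$ items, each consisting of $A$ and a new topic of its own, and make the last visit. The algorithm covers at most $kT$ topics, and the optimum covers at least $k(2T-1)$.

(b) Initially all topics are alive. Before visit $t$, take $M$ random $\frac1{T-t+1}$-subsets of the alive topics and release each, randomly partitioned into $k$ items. After the visit, a hidden choice selects one subset, whose topics cease to be alive. The selected subsets have mass $1/T$ each and partition the topics, so $\mathrm{OPT}=1$.

With probability at least $1-kT/M$, the algorithm shows no item of a selected subset. In that case, by independence, the uncovered fraction of the $t$-th selected subset is at least $\prod_{s\le t}(1-\frac1{T-s+1})=1-t/T$. The uncovered mass is then at least $\frac12-\frac1{2T}$. Let $M\to\infty$. ∎

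## C Omitted proofs of Section 3

We repeatedly use $z_{s-1}-z_s=z_s(e^{x_s}-1)\ge z_s(x_s+x_s^2/2)$.

### C.1 Proof of Theorem 3.1

Let $D_s=\min\{\delta,\nu_s/x_s\}$ and $w_s=z_s(1+D_s)$. Optimality of $x_s$ and the nesting of the polytopes give
$$\langle w_s,x_s\rangle\ge\langle w_s,\theta_t\rangle\qquad\text{for all }t\le s.\tag{1}$$
We take a nonnegative combination of these inequalities.

**Parameters.** Write $\ell_s=\ell(n_s)$ and $g_s=g(T-s+1)$, so that $g_{s-1}=g(n_s)$. In this proof, $o(1)$ refers to $K\to\infty$ with $\eta$ fixed, uniformly in $s$ and $T$. From the definitions,
$$\varepsilon_s\ell_s=(\beta+o(1))g_s,\qquad \ell_s\le\ln(1/\varepsilon_s)\le(1+o(1))\ell_s .$$
The function $-g'(n)=\beta^2g(n)/(2n\ell(n))$ is decreasing, so
$$g_s-g_{s-1}\ge(1+\eta/2)\nu_s.\tag{2}$$
The sequence $\varepsilon_s$ increases. The sequence $c_s=\varepsilon_sn_s$ decreases, because $\ln(ng(n)/\ell(n))$ has derivative $1-o(1)$ with respect to $\ln n$.

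**Multipliers.** Call visit $s$ *early* if $n_s\ge e^{(1-\delta)\ell_s}$, and *late* otherwise. Let $\Gamma_s=1-g_s$ for early visits and $\Gamma_s=1+5g_s$ for late visits. Define
$$\gamma_{ts}=\frac{c_s}{(s-t+c_s/\delta)^2}\quad(t<s),\qquad \gamma_{ss}=\Gamma_s-\sum_{t<s}\gamma_{ts}.$$
Since $\sum_{j\ge1}c/(j+c/\delta)^2\le\delta$ for every $c>0$, we have $\gamma_{ss}\ge0$.

Fix a topic and omit it from the notation. For large $K$,
$$\omega_s:=2(z_{s-1}-z_s)-\Gamma_sw_sx_s\ \ge\ (1-2\delta)(z_{s-1}-z_s)\ \ge\ 0.\tag{3}$$

**Lemma C.1.** For every $s$, $\ \omega_s+(1+g_s)z_s\ge(1+g_{s-1})z_{s-1}$.

*Proof.* Write $\Gamma_s=1+y$. Since $D_sx_s\le\nu_s$,
$$\begin{aligned}\omega_s-(1+g_s)(z_{s-1}-z_s)&\ge z_s\Big[\tfrac12(1-g_s)x_s^2-(g_s+y)x_s-\Gamma_s\nu_s\Big]\\&\ge-z_{s-1}\Big[\frac{(g_s+y)^2}{2(1-g_s)}+\Gamma_s\nu_s\Big].\end{aligned}$$
For an early visit, $g_s+y=0$. For a late visit, $g_s+y=6g_s$ and $g_s^2/\nu_s=O(\ell_se^{-\delta\ell_s})=o(1)$. In both cases the last bracket is $(1+o(1))\nu_s$, and (2) finishes the proof. ∎

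**Lemma C.2.** For every $t$, $\ \sum_{s>t}\omega_s+\sum_{s\ge t}\gamma_{ts}w_s\ge(1+g_t)z_t$.

*Proof.* Write $n,\varepsilon,c,\ell$ for the parameters at visit $t$. For $1\le j\le n-2$, put
$$\mu_j=\frac{c(1-j/n)}{(j+c/\delta)^2}.$$
We have $c(1-j/n)\le c_{t+j}\le c$ and $\nu_{t+j}\ge\varepsilon/(n-j)$. Therefore
$$\mu_j\le\gamma_{t,t+j},\qquad\sum_j\mu_j\le\delta,\qquad\sqrt{\mu_j\nu_{t+j}}\ge\frac{\varepsilon}{j+c/\delta}.\tag{4}$$
Moreover,
$$\sum_{i<t}\gamma_{it}-\sum_j\mu_j\le\sum_{j\le n-2}\frac{\varepsilon}{j+c/\delta}+\sum_{j\ge n-1}\frac c{j^2}\le\varepsilon\ln(1+\delta/\varepsilon)+4\varepsilon\le(\beta+o(1))g_t .$$
By (3), (4) and $z_{t+j}\ge z_T$, the left side of the lemma is at least $(\Gamma_t-(\beta+o(1))g_t)z_t+\Lambda$, where
$$\Lambda=(1-3\delta)(z_t-z_T)+\sum_j\mu_jz_{t+j}D_{t+j}\ge0 .$$
As $\beta<3$, this proves the lemma for late $t$. For early $t$ we need $\Lambda\ge(2+\beta+o(1))g_tz_t$.

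If $z_T<(1-\delta)z_t$, the first term of $\Lambda$ suffices, because $g_t=o(1)$. Otherwise
$$\Lambda\ge(1-4\delta)z_t\sum_j(x_{t+j}+\mu_jD_{t+j}).$$
Each summand is at least $\min\{\delta\mu_j,\,2\sqrt{\mu_j\nu_{t+j}}\}$. For $j\le\delta n/8$ we have $j+c/\delta\le\delta n/4$, so both quantities are at least $2\varepsilon/(j+c/\delta)$. Since $t$ is early, the sum is at least
$$2\varepsilon\ln\frac{\delta n/8}{1+\varepsilon n/\delta}\ge2(1-\delta-o(1))\varepsilon\ell .$$
Thus $\Lambda\ge(2\beta(1-5\delta)-o(1))g_tz_t$. Our choice of $\delta$ gives $2\beta(1-5\delta)>2+\beta$. ∎

**The ratio.** Sum Lemma C.1 over $s\le t$ and add Lemma C.2. For every topic $u$ and every $t$, this gives
$$\sum_s\omega_s(u)+\sum_{s\ge t}\gamma_{ts}w_s(u)\ge1+g_0 .$$
Multiply by $\theta_t(u)$ and sum over $t$ and $u$. Using (1), (3) and $\sum_t\theta_t\le\mathbf 1$, we obtain
$$2F=\sum_{u,s}\omega_s(u)+\sum_s\Gamma_s\langle w_s,x_s\rangle\ge\sum_{u,s}\omega_s(u)+\sum_{t\le s}\gamma_{ts}\langle w_s,\theta_t\rangle\ge(1+g_0)\mathrm{OPT}.$$
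Finally, $g_0=g(T+1)\ge e^{-\beta\sqrt{K+1}}e^{-\beta\sqrt{\ln T}}$.

**Complexity analysis.** Optimality was used only in (1). Let $v=\max_{e\in\mathcal V^s}\|a_e\|_1\le\mathrm{OPT}$. An additive error of $g_0v/(4T)$ in (1) loses at most half of the advantage. The gradient is $(2+1/\nu_s)$-Lipschitz, with $1/\nu_s=O_\eta(T^2)$. The squared diameter of $\mathcal P_s$ is at most $2k^2v$. Frank–Wolfe therefore needs $\mathrm{poly}(k,T)$ iterations, each of which selects the $k$ heaviest items. ∎

### C.2 Proof of Theorem 3.2

The objective in step 1 is strictly concave and increasing in $x$, and continuous in $(x,\nu)$. So $x^\nu$ is unique, nonzero and continuous in $\nu$. The left side of step 2 equals $0$ at $\nu=0$ and equals $\delta\langle z_s,x_s\rangle$ at $\nu=\delta k$. Hence a suitable $\nu_s>0$ exists.

We show that $\mathrm{OPT}\le(2-g)F$, which implies the theorem. Constants in $O(\cdot)$ below do not depend on $C$.

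**Step 1: accounting.** Fix a visit $s$. By the optimality conditions, there are $y_t\in\mathcal P_t$ attaining $b_t(z_s)$, for $t\le s$, such that
$$\Pi_s:=\langle z_s(1+Y+D),x_s\rangle=\max_{o\in\mathcal P_s}\langle z_s(1+Y+D),o\rangle,\tag{5}$$
where $Y=\frac12\sum_{t\le s}y_t$ and $D=\min\{\delta,\nu_s/x_s\}$.

Let $G_s=\langle\mathbf 1,z_{s-1}-z_s\rangle$ and $L_s=\langle z_s,x_s\rangle$. Let $e_s$ be the sum of the left sides of the following three inequalities:
$$G_s-L_s\ge\tfrac12\langle z_s,x_s^2\rangle,\qquad \Pi_s-b_s(z_s)\ge\tfrac12\langle z_s,y_s^2\rangle,$$
$$\sum_{t<s}\big(b_t(z_{s-1})-b_t(z_s)\big)\ge\sum_{t<s}\langle z_s,x_sy_t\rangle .$$
Then $e_s\ge2\langle z_sY,x_s\rangle$. Step 2 of the algorithm says that $\langle z_sD,x_s\rangle=gL_s$, so
$$\Pi_s\le(1+g)L_s+e_s/2.\tag{6}$$

Put $\pi_t=b_t(z_T)$, $U=\sum_t\pi_t$ and $E=\sum_se_s$. The sequence $\pi_t$ is positive and nondecreasing, and $\pi_t\le b_t(z_t)\le\Pi_t$. Telescoping gives $E=\sum_s(G_s-L_s)+\sum_s(\Pi_s-\pi_s)$. Summing (6) therefore yields
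$$F-U\ge E/2-gF.\tag{7}$$

Let $\theta_{\ge s}=\sum_{t\ge s}\theta_t$ and $W_s=\langle z_sx_s,\mathbf 1-\theta_{\ge s}\rangle\ge0$. In the identity $\mathrm{OPT}=\sum_t\langle\mathbf 1,\theta_t\rangle$, write $\mathbf 1$ first as $(\mathbf 1-z_T)+z_T$ and then as $(\mathbf 1-z_t)+z_t$. This gives
$$\mathrm{OPT}\le F+U,\qquad \mathrm{OPT}\le F-\sum_sW_s+U+E .$$

Suppose for a contradiction that $\mathrm{OPT}>(2-g)F$. Scale the common weight of the topics so that $U=1$. The last three inequalities imply
$$F=1+O(g),\qquad E=O(g),\qquad\sum_sW_s=O(g).\tag{8}$$
Let $R_s=\sum_{t\ge s}\pi_t$. By (6) and (8), $\sum_{t<s}G_t\ge1-R_s-O(g)$. Hence
$$A_s:=\langle z_s,\theta_{\ge s}\rangle\le\sum_{t\ge s}b_t(z_t)+\sum_{t>s}G_t\le2R_s+O(g).\tag{9}$$

**Step 2: an interval on which $\pi$ grows slowly.** For $1\le i\le m+1$, let $s_i$ be the last visit with $R_s\ge2^{-i}$. Then $\pi_{s_1}\ge1/(2T)$, and every $\pi_t\le1$. So for some $i\le m$, the values $\ln\pi_s$ on $I=[s_i,s_{i+1}]$ lie in an interval of length $m$.

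Write $\pi(\cdot)$ for sums of $\pi_s$ over a set of visits, and let $w=\pi(I)$. Then $w\ge R_{s_i}/2\ge2^{-m-1}$. For large $C$, (9) gives $A_s\le5w$ on $I$.

**Step 3: many visits spread their exposure widely.** Let $Z_s=\{u:x_s(u)>\nu_s/\delta\}$. Call $s$ *wide* if $\sum_{u\in Z_s}z_s(u)\ge10w$, and *calm* if $\Pi_s\le(1+\delta^2)\pi_s$. By (8), the visits that are not calm have total $\pi$-weight $O(\delta^2)\le w/4$. Let $N$ be the set of calm visits in $I$ that are not wide. We claim that $\pi(N)\le w/4$.

Let $a$ range over the $Cm-2$ powers of two in $[\delta^2,\delta/8]$. Suppose $s$ is calm, $t\le s$ and $\pi_t\ge e^{-a}\pi_s$. Taking $o=y_t$ in (5) gives
$$\langle z_s(Y+D),y_t\rangle\le\Pi_s-\pi_t\le4a\pi_t\le\delta\pi_t/2 .$$
Outside $Z_s$ we have $D=\delta$, so $\sum_{Z_s}z_sy_t\ge\pi_t/2$. Cauchy–Schwarz then gives $\sum_{Z_s}z_sy_t/Y\ge\pi_t/(16a)$, with the convention $0/0=0$.

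Apply this with the smallest admissible $a$ for each $t$. Since $\sum_ty_t/Y\le2$ and the values $1/a$ form a geometric sequence,
$$\sum_{Z_s}z_s\ge\frac1{64}\sum_a\frac1a\sum_{t\le s:\ \pi_t\ge e^{-a}\pi_s}\pi_t .$$
Multiply by $\pi_s$ and sum over $s\in N$. For each $a$, cut the range of $\ln\pi$ on $I$ into at most $2m/a$ cells of length $a$. By Cauchy–Schwarz, the pairs $t\le s$ in $N$ that share a cell satisfy $\sum\pi_t\pi_s\ge a\,\pi(N)^2/(4m)$. Therefore
$$10w\,\pi(N)\ge\frac{Cm-2}{256m}\,\pi(N)^2 .$$
This proves the claim for large $C$. So the wide visits in $I$ have $\pi$-weight at least $w/2$.

**Step 4: the contradiction.** For a wide $s\in I$,
$$W_s\ge\frac{\nu_s}\delta(10w-A_s)\ge\frac{\nu_s}{\delta}A_s .$$
Splitting $\mathbf 1=(\mathbf 1-\theta_{\ge s})+\theta_{\ge s}$, we get
$$gL_s=\langle z_s,\min\{\delta x_s,\nu_s\}\rangle\le\delta W_s+\nu_sA_s\le2\delta W_s .$$
By (6) and (8), the sum of $L_s$ over these visits is at least $w/2-O(g)\ge w/4$. Thus
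$$\sum_sW_s\ge\frac{gw}{8\delta}\ge g\,2^{(C-1)m-4},$$
which contradicts (8) for large $C$. ∎

## D Omitted proofs of Section 4

A *schedule* specifies the items shown at all visits. In each construction below, we call a schedule *lucky* if some shown item matches a hidden choice on which the stream has not yet depended. An online algorithm is lucky with probability at most $kT/M$.

A construction is **$(g,\lambda)$-hard** if its number of visits does not depend on $M$ and, for all $M$ and all hidden choices:

- $\mathrm{OPT}=1$;
- every schedule that is not lucky and leaves $kv$ slots unused leaves mass at least $\frac{1-g}2+\lambda v$ uncovered.

Here $v$ need not be an integer. The empty schedule shows that the construction has at most $1/\lambda$ visits. Averaging over the hidden choices and letting $M\to\infty$ bounds every competitive ratio by $(1+g)/2$.

### D.1 The base case

Before the first visit, release $M$ random halves of the topics, each randomly partitioned into $k$ items. A hidden choice selects one half. Before the second visit, release its complement, also partitioned into $k$ items. A schedule is lucky if it shows a piece of the selected half at the first visit.

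Let $k\xi_i$ be the number of distinct pieces shown from half $i$, counting pieces of the complement with the selected half. If the schedule is not lucky, then every $\xi_i\le1$. The uncovered mass is
$$\prod_i(1-\xi_i/2)\ge2^{-\sum\xi_i}\ge2^{v-2}\ge\tfrac14+\tfrac v6 .$$
So this construction is $(\frac12,\frac16)$-hard.

### D.2 Prepending a phase

Let $H_J=\sum_{j\le J}1/j$.

**Lemma D.1.** For every rational $\eta\in(0,1/50]$ there is $J_0$ such that the following holds. Let $\mathcal I$ be $(g,\lambda)$-hard with $0<g\le\frac12$. Put $\gamma=\frac{1+g}{1-g}\le3$, and let $J\ge\max\{J_0,1/(\eta g)\}$ be an integer. Then there is a $(g',\lambda')$-hard construction with
$$g'=\big(1-(2-5\eta)\eta^2\big)g,\qquad \ln\frac1{\lambda'}\le\max\Big\{\ln\frac1\lambda,\,4\ln J\Big\}+(1+5\eta)\gamma\eta^2H_J+4 .$$

*Proof.* **Parameters.** Set
$$\varphi=\frac{1-2\eta}{JH_J},\quad I=\lfloor\eta^2/\varphi\rfloor,\quad h=I\varphi,\quad P_0=\eta,\quad P_j=\varphi\max\{1,J/j\}\ \ (j\ge1).$$
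Take $J_0$ large enough that $H_J\ge108/\eta^2$, $\ h\ge(1-\eta)\eta^2$ and $\varphi\ge J^{-2}$. Then $2P_1\le P_0$, so $(P_j)$ is nonincreasing and log-convex.

The new phase has $I$ stages, and stage $t$ has $n_t$ visits, where
$$n_I=\lceil\max\{J^2,2\varphi/\lambda\}\rceil,\qquad n_t=\lceil(1+(1+\eta)\gamma/J)\,n_{t+1}\rceil .$$
Let $\lambda'=\varphi/(8n_1)$, so that $\lambda'\le\lambda/2$. The claimed bound on $\lambda'$ follows from $n_I/\varphi\le4\max\{J^4,1/\lambda\}$ and
$$\ln(n_1/n_I)\le I\big((1+\eta)\gamma/J+J^{-2}\big)\le(1+5\eta)\gamma\eta^2H_J .$$

**The construction.** Stage $t$ has a *pool* $X_t$ of topics, of mass $\eta$. Build an $M$-ary tree of depth $J$ with root $X_t$. Each node at depth $j$ is a random $(P_j/P_{j-1})$-subset of its parent, so it has mass $P_j$. Randomly partition each leaf into $kn_t$ items of mass $\sigma_t=\varphi/(kn_t)$. Release all these items at the start of the stage.

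A list of $J$ hidden choices selects a path from the root to a leaf. Let $N_t^j$ be its node at depth $j$, with $N_t^j=N_t^J$ for $j>J$.

The pool $X_s$ consists of the topics of all earlier pools, except for the *withheld* sets $N_t^{s-t}$ with $t<s$. It is topped up to mass $\eta$ with a random subset of the topics never used before. By induction, $X_s$ and the withheld sets partition the topics used so far. Their total mass is $\sum_{j<s}P_j$, which increases with $s$ and is at most $\eta+(1-2\eta)+\eta^2<1$. So topping up is always possible.

After stage $I$, run $\mathcal I$ on fresh coordinates, removing the selected leaves from all its items. The optimum shows each selected leaf during its own stage and then follows the optimum of $\mathcal I$. Thus $\mathrm{OPT}=1$.

The *depth* $d(e)$ of a tree item is the depth of its last ancestor on the selected path. Through stage $s$, the stream depends only on the first $s-t$ choices of path $t$. A schedule is lucky if it shows an item of tree $t$ with $d(e)>s-t$ at some stage $s$, or if it is lucky in $\mathcal I$.

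**Coverage during the phase.** Fix a schedule that is not lucky, and let $S$ be the multiset of items it shows during the phase. For $e\in S$, let $t(e)$ be its tree and $s(e)$ the stage at which it is shown. Put
$$w_e=s(e)-t(e)\ge d(e),\qquad m_e=\sigma_{s(e)}\ge\sigma_{t(e)}.$$
The sum of $m_e$ over the items shown in any one stage is at most $\varphi$.

Let $y_t$ be the fraction of $X_t$ covered by items of $S$ from trees earlier than $t$, and let $r_t=1-y_t$. Tree $t$ uses fresh coordinates, so the same fraction applies to every subset of $X_t$ defined by that tree.

Let $C$ be the mass covered by $S$. Let $K$ be the mass of the selected leaves not covered by $S$. These leaves are disjoint, and later trees avoid them. Within $N_{t(e)}^{d(e)}$, item $e$ is independent of the rest of the selected path. Union bounds give
$$C\le\sum_er_{t(e)}\sigma_{t(e)},\qquad K\ge\varphi\sum_tr_t-\sum_er_{t(e)}\sigma_{t(e)}\frac{\varphi}{P_{d(e)}}.\tag{10}$$

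**Changes in the pool.** We next show that
$$y_s\le\eta,\qquad\sum_em_e\big(y_{s(e)}-y_{t(e)}\big)\le\frac{6\varphi}\eta\sum_em_ew_e.\tag{11}$$

Assign each topic covered by $S$ to the earliest tree whose items in $S$ cover it. Let $B_i$ be the mass of topics that are assigned to some tree $t<i$ and lie in $N_t^{i-t-1}\setminus N_t^{i-t}$. Count the topics that are assigned to some $t<s$ and lie outside $N_t^{s-t}$, using the partition at stage $s$. This gives
$$\sum_{j=0}^{s-1}P_jy_{s-j}=\sum_{i\le s}B_i .$$
The right side is at most $C\le\eta^2$, so $y_s\le\eta$.

Taking differences, with $y_0=0$, gives $\sum_jP_j(y_{s-j}-y_{s-j-1})=B_s$. Since all $B_i\ge0$, Kaluza's theorem yields $y_s-y_{s-1}\le B_s/\eta$.

Also $B_i\le\sum_em_e\psi_e(i)$, where
$$\psi_e(t(e)+j)=\frac{P_{j-1}-P_j}{P_{d(e)}}\quad\text{for }j>d(e),$$
and $\psi_e=0$ elsewhere. Each $\psi_e$ sums to at most $1$. It remains to bound
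$$\sum_{e,e'}m_em_{e'}\sum_{t(e)<i\le s(e)}\psi_{e'}(i).$$

*Pairs with $w_e\le w_{e'}$.* For fixed $e'$ and $i$, the stage $s(e)$ lies in $[i,i+w_{e'})$. These pairs contribute at most $\varphi\sum_{e'}m_{e'}w_{e'}$.

*Pairs with $w_{e'}<w_e$.* Fix $e$ and write $w=w_e$. A nonzero contribution requires $s(e')<t(e)+2w$. The items with $s(e')>t(e)-w$ therefore contribute at most $3w\varphi m_e$. Now suppose $s(e')=t(e)-i$ with $i\ge w$, and put $j=t(e)-t(e')\ge i$. The inner sum is
$$\frac{P_j-P_{j+w}}{P_{d(e')}}\le\frac{\varphi Jw/i^2}{\varphi J/w}=\frac{w^2}{i^2}.$$
Summing over $i\ge w$ contributes at most $2w\varphi m_e$.

The total is at most $6\varphi\sum_em_ew_e$, which proves (11).

**Old items are too small to help.** Let $w_e\ge1$ and $x=\gamma w_e/J$. Then
$$\sigma_{t(e)}\Big(1+\frac{\gamma\varphi}{P_{d(e)}}\Big)\le m_e\,\frac{1+\min\{3,x\}}{1+(1+\eta)x}\le m_e\Big(1-\frac{12\varphi w_e}\eta\Big).$$
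For the last step, if $x\le7$ the fraction is at most $1-\eta x/9$, and we use $H_J\ge108/\eta^2$. If $x>7$ the fraction is at most $1/2$, and we use $\varphi w_e\le\eta^2$. When $w_e=0$, the left side is at most $m_e(1+1/J)$.

Suppose $kv_1$ slots are unused during the phase. Using (11) and $r_t\ge\frac12$, we get
$$\sum_er_{t(e)}\sigma_{t(e)}\Big(1+\frac{\gamma\varphi}{P_{d(e)}}\Big)\le\sum_em_er_{s(e)}+\frac hJ\le\varphi\sum_tr_t-\frac{\varphi v_1}{2n_1}+\frac hJ .$$
Combine this with (10), $r_t\ge1-\eta$ and $1/J\le\eta g$:
$$(1+g)K-(1-g)C\ge2g(1-\eta)h-\frac hJ+2\lambda'v_1\ge g-g'+2\lambda'v_1.\tag{12}$$

**The remaining visits.** The mass outside the selected leaves that $S$ does not cover is $1-C-K\ge\frac12$. This set is independent of the coordinates of $\mathcal I$. During $\mathcal I$, suppose $kv_2$ slots are unused and $kv_3$ slots show tree items. The latter cover mass at most $v_3\varphi/n_I\le\lambda v_3/2$, and they count as unused for $\mathcal I$. The final uncovered mass is therefore at least
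$$K+(1-C-K)\Big(\frac{1-g}2+\lambda(v_2+v_3)\Big)-\frac{\lambda v_3}2\ \ge\ \frac{1-g}2+\frac{(1+g)K-(1-g)C}2+\frac{\lambda v_2}2 .$$
By (12), this is at least $\frac{1-g'}2+\lambda'(v_1+v_2)$. ∎

### D.3 Proof of Theorem 4.1

Fix $\eta$ and let $\kappa=(2-5\eta)\eta^2$. Starting from the base case, apply Lemma D.1 repeatedly, always with the smallest permitted $J$. After $i$ applications, $g_i=\frac12(1-\kappa)^i$.

The numbers $\ell_i=\ln(1/g_i)$ form an arithmetic progression with difference at least $\kappa$. In the application to $g_i$, both $\ln J$ and $\gamma H_J$ equal $\ell_i+O_\eta(1)$. Hence
$$\ln\frac1{\lambda_i}\le(1+5\eta)\eta^2\sum_{j<i}\ell_j+O_\eta(\ell_i)\le\frac{1+5\eta}{4-10\eta}\,\ell_i^2+O_\eta(\ell_i).$$

Given a large $T$, take the largest $i$ for which this bound is at most $\ln T$. Then
$$\ell_i\ge(2-O(\eta))\sqrt{\ln T}-O_\eta(1).$$
The construction has at most $T$ visits, and we add visits before any nonempty item arrives to make the number exactly $T$. No algorithm has ratio greater than $\frac12+\frac12e^{-\ell_i}$. None of these parameters depends on $k$, and $\eta$ can be taken arbitrarily small. ∎
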